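\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\xhdr}[1]{\par\vspace{1mm}\noindent{\bf #1}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{When Square-Root Staffing Fails for LLM Inference\\ with KV Cache Memory Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A large language model (LLM) server is limited by its key-value (KV) cache, which grows while a request is served. Nie, Si and Zhou showed that work-conserving scheduling is stable as soon as the memory $M$ exceeds the mean demand by the size of one request. We ask how much spare memory makes delays small. The classical answer is square-root staffing: spare capacity of order $\sqrt M$ gives delays of order $M^{-1/2}$. We prove that this law can fail for LLM inference, even when swapping is free and no work is lost, and we give a necessary and sufficient condition for it to hold on generic workloads. If a polynomial determined by the workload has a zero in the unit disc, the stationary delay stays bounded away from zero until the spare memory reaches at least order $M^{2/3}$. This applies to shortest-job-first on essentially every workload. For first-come-first-served on an open set of workloads, the spare memory must be a constant fraction of $M$. The loss is avoidable: serving the least advanced requests first restores the square-root law for every workload.
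\end{abstract}

\section{Introduction}\label{sec:intro}

Serving large language models has become a queueing operation of enormous size, and GPU memory is often its scarce resource. Each request holds a KV cache that grows with every step and is released only when the response is complete. An operator must decide how much capacity to buy for a given stream of requests.

Nie, Si and Zhou \cite{nie} answered the first half of this question. They measured a request by its memory use summed over its lifetime, and proved that work-conserving policies sustain any load up to almost the full memory $M$. They proposed sizing a cluster from this rate and a target utilization. Stability, however, says only that the queue does not diverge. The second half of the question is how much memory must be left spare so that requests hardly wait.

Queueing theory suggests an answer. A GPU that holds many requests resembles a queue with many servers, and such queues enjoy economies of scale \cite{hw}. One expects spare memory of order $\sqrt M$ to give delays of order $M^{-1/2}$. One also expects delays to vanish at every fixed utilization below one.

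Both expectations can be false. To see why, consider requests that need one token in their first step and two in their second, at a load close to capacity. Suppose that $q$ arrivals are held back for one slot. In the next slot they use $q$ tokens instead of $2q$, so memory goes idle. In the slot after that they use $2q$ tokens when they should have left, so $2q$ arrivals must be held back. The scheduler is work-conserving throughout, yet it has doubled the queue.

We determine when this amplification occurs in the model of \cite{nie}, and we bound its cost from below.

\begin{enumerate}
\item \textbf{An exact criterion.} On generic workloads, the square-root law holds if and only if an explicit piecewise-linear recursion eventually stays positive (Theorem~\ref{thm:criterion}).
\item \textbf{Congestion below capacity.} If the mean memory profile of the lowest priority class has a zero in the unit disc, vanishing delay requires spare memory of order at least $M^{2/3}$, whatever rule selects the requests to swap (Theorem~\ref{thm:twothirds}). For first-come-first-served with nearly identical requests and short outputs, it requires order $M$ (Theorem~\ref{thm:linear}).
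\item \textbf{A universal remedy.} A work-conserving policy that knows neither the request lengths nor their distribution achieves the classical delay bound for every workload (Theorem~\ref{thm:las}).
\end{enumerate}

Section~\ref{sec:liter} discusses earlier work and Section~\ref{sec:model} defines the model. Section~\ref{sec:results} states the theorems, Section~\ref{sec:examples} applies them to specific workloads, and Section~\ref{sec:conclusion} discusses their limits. Full proofs are in Appendix~\ref{sec:proofs}.

\section{Literature Review}\label{sec:liter}

\xhdr{Queueing and LLM Inference.}
Stability of work-conserving scheduling is studied in \cite{dai}, and with KV cache constraints in \cite{nie}. Dong and Cao \cite{dong} control memory overflow by limiting the admission rate.

The closest work is that of Ao, Dong, Luo and Simchi-Levi \cite{ao}. They study a deterministic server with an infinite backlog, in which evicted requests restart, and find limit cycles that reduce throughput. The idea that growing caches synchronize, and that the roots of a survival polynomial govern this, is theirs. Metastability caused by recomputing evicted prefixes is studied in \cite{chung,valse}. In these three papers the damage comes from lost work. Here no work is lost, the system is stochastic and stable, and the question is its delay. We also show that the roots alone do not decide the answer.

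\xhdr{Many-Server Queues.}
Square-root staffing was justified by Halfin and Whitt \cite{hw} and extended to general service times by Reed \cite{reed}. Gamarnik and Mom\v{c}ilovi\'c \cite{gm} treated the steady state for lattice service times. Our recursion \eqref{eq:rec} is the noiseless part of theirs, except that their coefficients are probabilities and ours have both signs. Hong and Wang \cite{hong} bound waiting times for jobs that hold a fixed number of servers.

Stolyar and Yudovina \cite{sy} showed that a natural load-balancing rule in a network of server pools can be locally unstable, and that its stationary laws can then escape the square-root scale. Our results are in that spirit. They concern a single resource, give a two-sided criterion, and show that the backlog reaches order $M$ even with far more than square-root spare capacity.

\xhdr{Techniques.}
We use Kingman's martingale bound \cite{kingman} and a positivity argument from feedback theory \cite{zames}. We also compare the probabilities of entering and leaving a congested state, as in Freidlin--Wentzell theory \cite{fw}.

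\section{Model}\label{sec:model}

We use the model of \cite{nie} with Poisson arrivals, and take one batch time as the unit slot.

\xhdr{Requests.}
A request has a type $\tau=(s,o)$. The prompt length $s$ is a positive multiple of the chunk size $\hat s$, and the output length is $o\ge1$. The successive steps of the request need
\[
(m_0,m_1,\dots)=(\hat s,2\hat s,\dots,s,\;s+1,\dots,s+o)
\]
tokens of memory, and $m_k=0$ after the last step. Put $P_\tau(z)=\sum_k m_kz^k$. The lifetime memory use is $g=P_\tau(1)$. There are finitely many types, each of positive probability. Let $K$ be the largest number of steps and $L$ the largest value of $s+o$.

Requests arrive in a Poisson process of rate $\lambda$. Those arriving in $(t-1,t]$ are the arrivals of slot $t$ and may run in that slot. Each request carries a type and a priority label. These pairs are i.i.d.\ from a fixed finite law, which we call the \emph{workload}. The utilization and the \emph{headroom} are
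\[
\rho=\lambda\,\E[g]/M,\qquad H=(1-\rho)M .
\]
We always assume that $4L\le H\le M/2$ and that $M$ is large. The letters $c$ and $C$ denote positive constants that depend only on the workload, and on $\beta$ where that parameter appears.

\xhdr{Scheduling.}
In each slot the server chooses a batch as a function of the ordered list of requests present, with their types, labels and progress. Each member of the batch performs its next step, and their total memory $U_t$ must be at most $M$. A started request that is left out is swapped to the CPU at no cost and keeps its progress.

A policy is \emph{work-conserving} if $U_t>M-L$ whenever some request is left out. By \cite[Theorem~4.2]{nie}, whose proof uses only this property, the system is then positive recurrent for $H>L$. The empty state is reachable from every state, so the steady state is unique.

Following \cite{nie}, a \emph{standard policy} gives precedence to started requests. If they all fit, it runs them and then admits waiting requests as long as $\hat s$ tokens are free. Admission is in order of label, and in order of arrival within a label. If the started requests do not all fit, the policy may choose any work-conserving batch.

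First-come-first-served (FCFS) has a single label. Shortest-job-first (SJF) uses the type as the label, ordered by $g$ with ties broken in a fixed way. \emph{Strict FCFS} is the standard policy that always runs the longest prefix of the arrival order that fits.

\xhdr{Backlog and Delay.}
Consider a reference system with the same arrivals and unlimited memory. Its memory use $X_t$ has mean $M-H$. The \emph{backlog} $B_t$ is the total memory of the steps that the reference system has performed by the end of slot $t$ and the real system has not. With idle memory $I_t=M-U_t$,
\begin{equation}\label{eq:balance}
B_t=B_{t-1}+X_t-M+I_t .
\end{equation}
The delay of a request is the number of slots in which it is present but does not run. Let $D$ be its stationary mean. A request that is left out contributes at least one to $B_t$. Its contributions over all slots add up to at most $g$ times its delay. Little's law therefore gives, in steady state,
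\begin{equation}\label{eq:little}
c\,\E[B_t]/M\le D\le C\,\E[B_t]/M .
\end{equation}
Thus a backlog of order $\sqrt M$ corresponds to a delay of order $M^{-1/2}$.

Besides the steady state we consider the \emph{warm start}. Here the input has been running forever, but the memory limit applies only from slot $1$, so that $B_0=0$.

\section{The Congestion and Square-Root Staffing Conditions}\label{sec:results}

The \emph{last class} consists of the requests with the lowest priority label. Define
\[
w_k=\E[m_k\mid\text{last class}],\qquad W(z)=\sum_{k=0}^{d-1}w_kz^k ,
\]
where $d$ is the largest number of steps in that class. Note that $w_0=\hat s$.

A workload is \emph{generic} if $W$ has no zero on the unit circle and the polynomials $P_\tau$ have no common zero. The second condition holds whenever two types $(s,o)$ and $(s,o+1)$ occur, because their polynomials differ by a monomial and do not vanish at $0$.

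\begin{theorem}\label{thm:twothirds}
Suppose that the workload is generic and that $W$ has a zero with $|z|<1$. Under every standard policy with $H\le cM^{2/3}$,
\[
\P(B_t<cM)\le \exp(-cM^{1/3}).
\]
This holds in steady state, and from a warm start for all $t\ge\exp(C\log^2M+CH^2/M)$. In particular, $D\ge c$.
\end{theorem}

\begin{proof}[Proof Sketch]
A fluctuation of order $H$ starts an oscillation that grows to order $M$. Such a fluctuation has probability about $\exp(-CH^2/M)$. Draining the resulting backlog takes about $M/H$ slots with almost no idle memory. An unstable coordinate driven by noise must stay bounded during all of them, which has probability about $\exp(-cM/H)$. The two exponents balance when $H$ is of order $M^{2/3}$.
\end{proof}

The exact boundary of the square-root law is given by the recursion
\begin{equation}\label{eq:rec}
q_t=\Bigl[\,\sum_{k=1}^{d}\frac{w_{k-1}-w_k}{w_0}\,q_{t-k}\Bigr]^+,\qquad t\ge1,
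\end{equation}
with initial values $q_{1-d},\dots,q_0\ge0$. It describes the number of held requests in a critically loaded system without noise. Its coefficients sum to one, and they are negative at the ages where the mean memory use grows. Call the workload \emph{damped} if there is an $n\ge 1$ such that $q_n>0$ for every nonzero initial condition.

\begin{theorem}\label{thm:criterion}
Fix $\beta>0$, let $H=\beta\sqrt M$, and run any standard policy from a warm start.
\begin{enumerate}
\item[(a)] If the workload is damped, the square-root law holds:
\begin{equation}\label{eq:law}
\P(B_t>x\sqrt M)\le Ce^{-cx}\qquad\text{for }0\le x\le\sqrt M\text{ and }t\le e^{c\sqrt M}.
\end{equation}
Moreover, with probability at least $1-Ce^{-c\sqrt M}$ no request is swapped up to time $e^{c\sqrt M}$.
\item[(b)] If the workload is generic and not damped, then \eqref{eq:law} fails. In fact, $\P(B_t\ge cM)\ge M^{-C}$ for some $t\le\exp(C\log^2M)$.
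\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
In a damped system a large queue cannot return to zero quickly. The backlog is therefore small whenever memory is idle, and between such times it has negative drift. Without damping, either Theorem~\ref{thm:twothirds} applies or \eqref{eq:rec} has exponentially growing solutions. Ordinary arrival fluctuations can follow such a solution for $O(\log M)$ slots.
\end{proof}

For some workloads even a fixed positive fraction of spare memory is not enough. Under FCFS we have $d=K$. Let $\gamma_-$ and $\gamma_+$ be the minimum and the maximum of $w_{k+1}/w_k-1$ over $0\le k\le K-2$.

\begin{theorem}\label{thm:linear}
Suppose that
\begin{equation}\label{eq:cond}
\gamma_->0\qquad\text{and}\qquad \gamma_+\bigl((1+\gamma_-)w_{K-1}-w_0\bigr)<\gamma_-w_0 .
\end{equation}
There is a $\rho_0<1$, independent of $M$, such that strict FCFS with $\rho\ge\rho_0$ satisfies $\P(B_t<cM)\le e^{-cM}$ in steady state. In particular, $D\ge c$.
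\end{theorem}

\begin{proof}[Proof Sketch]
We exhibit a congested pattern, with one large wave of admissions every $K$ slots, that reproduces itself in spite of swapping. Destroying it requires a fluctuation of order $M$. The fluctuation needed to create it becomes an arbitrarily small fraction of $M$ as $\rho\to1$.
\end{proof}

These losses are due to the scheduling rule. \emph{Least attained service} (LAS) orders the requests by the number of steps performed, fewest first, and runs the longest prefix that fits. It is work-conserving, but it is not standard.

\begin{theorem}\label{thm:las}
For every workload, LAS satisfies $D\le (C/H)\exp(-cH^2/M)$.
\end{theorem}

At $H=\beta\sqrt M$ this gives $D=O(M^{-1/2})$. No policy has a smaller order, because $B_t\ge(X_t-M)^+$. At fixed $\rho<1$ it gives an exponentially small delay, in contrast to Theorem~\ref{thm:linear}.

\section{Workload Examples}\label{sec:examples}

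\xhdr{Uniform Lengths.}
The three main experiments of \cite{nie} draw independent prompt and output lengths uniformly from $\{10,\dots,N\}$ and $\{10,\dots,n\}$. The pair $(N,n)$ is $(1600,1600)$, $(2133,1066)$ or $(1066,2133)$. To fit the model, we round prompts up to multiples of $\hat s=512$.

\begin{proposition}\label{prop:test}
If $\operatorname{Re}[(1-z)W(z)]\ge c|1-z|^2$ on the unit circle, the workload is damped. This holds for each of the three workloads above under FCFS.
\end{proposition}

These workloads therefore lie on the favorable side of the criterion. This is consistent with the remark in \cite{nie} that swapping is rare.

\xhdr{Shortest-Job-First.}
Under SJF the last class is a single type, so $w_0<\dots<w_{d-1}$. By the Enestr\"om--Kakeya theorem, every zero of $W$ satisfies $|z|\le\max_k w_k/w_{k+1}<1$. Theorem~\ref{thm:twothirds} therefore applies to SJF on \emph{every} workload that contains two types $(s,o)$ and $(s,o+1)$. This includes the three workloads above.

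\xhdr{Output Caps.}
The moduli of the zeros of $W$ have product $w_0/w_{d-1}$. Hence $w_{d-1}>\hat s$ forces a zero inside the disc. Take FCFS with $s=\hat s=512$ and a cap of $8192$ output tokens. Theorem~\ref{thm:twothirds} applies to every such generic workload in which at least $6\%$ of the responses reach the cap.

\xhdr{Fixed Lengths.}
For identical requests with $s=\hat s$, condition \eqref{eq:cond} follows from $(o+2)(s+o-1)<s^2$. It thus holds whenever $s\ge10$ and $o\le s/2$. The inequalities are strict, so the condition survives a small probability of shorter outputs. For $(s,o)=(512,128)$ and $\rho$ near one, the congested pattern in the proof has backlog above $40M$. That is forty slots of work, against a service time of $129$ slots.

\xhdr{The Zeros Do Not Suffice.}
Take FCFS with $s=\hat s=1$, so that $w_k=(k+1)\P(o\ge k)$, and let
\[
W(z)=(1+1.2z+az^2)^2(1-0.4z+0.3z^2).
\]
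At $a=1$ the coefficients are $(1,2,2.78,1.744,1.072,0.32,0.3)$. They define a law of $o$ with support $\{1,\dots,6\}$. Let $u\in(0,1)$ solve $1.036u+0.02u^2=1$. Since $-1+0.672u+0.3u^2<0$ and $-0.78+0.752u<0$, the sequence with $q_{3j}=u^{-j}$ and $q_{3j+1}=q_{3j+2}=0$ solves \eqref{eq:rec}.

By continuity, the law and the growing solution persist for $a$ slightly below $1$. The workload is then generic and $W$ has no zero in the closed unit disc, yet the square-root law fails.

\section{Conclusion and Discussion}\label{sec:conclusion}

Work-conserving policies have almost the same stability threshold, but they can need very different amounts of spare memory to make delays vanish. Any $H\to\infty$ suffices under LAS. Order $M^{2/3}$ is necessary under SJF on generic workloads, and order $M$ can be necessary under FCFS. A provisioning rule should therefore use the shape of the memory profile and the scheduling rule, as well as the mean $\E[g]$.

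\paragraph{Scope and open questions.}
The results concern a fixed workload as $M\to\infty$, and we have not tested them on hardware. The constants are not optimized. Those in Theorem~\ref{thm:twothirds} are small when the last class is rare, as it can be under SJF. Theorem~\ref{thm:criterion}(a) covers a horizon of length $e^{c\sqrt M}$ and makes no claim about the steady state, which may depend on the swapping rule. We do not classify nongeneric workloads. We also leave open whether headroom of order $M^{2/3}$ is sufficient for some workload covered by Theorem~\ref{thm:twothirds}.

\section*{Impact Statement}

This work is theoretical. It identifies workloads on which capacity planning based on stability alone underestimates delay, and shows that a change of scheduling can substitute for additional hardware.

\appendix
\section{Proofs}\label{sec:proofs}

\subsection{Preliminaries}

Let $X_t^{(k)}$ be the part of $X_t$ due to steps $0,\dots,k$. Put $H_k=M-\E X_t^{(k)}\ge H$ and
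\[
\Lambda_t^{(k)}=\sup_{\sigma\le t}\sum_{u=\sigma+1}^t\bigl(X_u^{(k)}-M+H_k/2\bigr),\qquad \Lambda_t=\Lambda_t^{(K-1)} .
\]

\begin{lemma}\label{lem:kingman}
For $x\ge0$, $\P(\Lambda^{(k)}_t>x)\le K\exp\bigl(-cH_k(H_k+x)/M\bigr)$.
\end{lemma}

\begin{proof}
The variable $X_u^{(k)}$ is compound Poisson, with jumps at most $L$ and intensity $O(M)$. For $\theta=cH_k/M$ we therefore have $\E\exp\bigl(\theta(X_u^{(k)}-M+H_k/2)\bigr)\le e^{-\theta H_k/4}$. The terms in one residue class modulo $K$ are independent. So the exponentials of $\theta$ times their nonempty partial sums form a supermartingale with initial mean at most $e^{-\theta H_k/4}$. If $\Lambda_t^{(k)}>x$, such a partial sum exceeds $x/K$ in some class. The maximal inequality gives the result.
\end{proof}

\xhdr{The noise.}
The \emph{tail} of slot $t$ consists of the last-class requests that arrive in $(t-\frac12,t]$. Let $A_t$ be their number and $\alpha_t=A_t-\E A_t$. Their types, latest arrival first, are the first $A_t$ terms of an infinite i.i.d.\ sequence. Let $S_{t,k}(q)$ be the sum of $m_k$ over the first $q$ terms of that sequence. Let $N_{t,\tau}$ count the other arrivals of slot $t$ that have type $\tau$.

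The counts and the sequences are all independent, and each count is Poisson with mean of order $M$. Let $\F_t$ be the history through slot $t$. Put
\[
Z_t=\sqrt M+\sum_\tau|N_{t,\tau}-\E N_{t,\tau}|+\sum_k\max_{q\le M}|S_{t,k}(q)-qw_k|,\qquad
Y_t=\max_{0\le k\le K}\bigl(Z_{t-k}+|\alpha_{t-k}|\bigr).
\]
Poisson tail bounds and Hoeffding's maximal inequality give
\begin{equation}\label{eq:tail}
\P(Y_t>x)\le C\exp\bigl(-c\min(x^2/M,x)\bigr).
\end{equation}
If $Y_t\le M/2$, the relevant $A_u$ are at most $M$, and so
\begin{equation}\label{eq:X}
X_t-M=\sum_kw_k\alpha_{t-k}-H+O\Bigl(\max_{0\le k\le K}Z_{t-k}\Bigr).
\end{equation}

For a sequence $q$, write $v_t(q)=\sum_kw_kq_{t-k}$. Along a solution of \eqref{eq:rec} we have $v_t\ge v_{t-1}$, with equality when $q_t>0$.

Fix a small $\varepsilon>0$. Call slot $t$ \emph{regular} if $B_{t-1}\le\varepsilon M$ and $Y_t\le\varepsilon M$. Slots before a warm start also count as regular, with no request held.

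\begin{lemma}\label{lem:regular}
Let $\varepsilon$ be small enough. In a regular slot, a standard policy runs every request except the latest $Q_t\ge0$ members of the tail. If $Q_t>0$, then $I_t<\hat s$. If slots $t-K,\dots,t$ are regular and the memory limit applies in slot $t$, then $B_t=v_t(Q)+O(Y_t)$ and $Q_t=R_t^+$, where
\begin{equation}\label{eq:R}
w_0R_t=\sum_{k\ge1}(w_{k-1}-w_k)Q_{t-k}+\sum_{k\ge0}w_k\alpha_{t-k}-H+O\Bigl(\max_{0\le k\le K}Z_{t-k}\Bigr).
\end{equation}
The difference $R_t-A_t$ does not depend on $A_t$.
\end{lemma}

\begin{proof}
A request that is on schedule needs the same memory as in the reference system. At most $B_{t-1}$ requests are late, and each needs at most $L$. By \eqref{eq:X}, the requests outside the tail need at most
\[
X_t-\hat sA_t+L\varepsilon M\le M-\hat s\,\E A_t+O(\varepsilon M)\le M .
\]
The tail comes last in the admission order, and each of its members needs $\hat s$. This proves the first two claims. It also gives $Q_t=R_t^+$ with $R_t=\lceil(X_t'-M)/\hat s\rceil$, where $X'_t$ is the memory needed to run everyone. This quantity depends on $A_t$ only through the term $\hat sA_t$.

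Now let slots $t-K,\dots,t$ be regular. Requests that arrived before slot $t-K$ have finished by slot $t-1$. Each later request is on schedule or, if it was held, exactly one slot late. Hence
\[
B_t=\sum_{k=0}^{K-1}S_{t-k,k}(Q_{t-k}),\qquad
X'_t=X_t+\sum_{k=1}^K\bigl(S_{t-k,k-1}(Q_{t-k})-S_{t-k,k}(Q_{t-k})\bigr).
\]
Replace each $S_{u,k}(q)$ by $qw_k$ and use \eqref{eq:X}.
\end{proof}

\begin{lemma}\label{lem:rigid}
Suppose that $W$ has no zero on the unit circle.
\begin{enumerate}
\item[(a)] For each $\kappa>0$ there are $\eta\in(0,1)$ and $n_0$ with the following property. If $q\ge0$, $a>0$, and $|v_u(q)-a|\le\eta a$ for all $|u-t|\le n_0$, then $|q_t-a/W(1)|\le\kappa a$.
\item[(b)] If $W$ has no zero in the closed unit disc and the workload is not damped, then for each $n$ some nonzero solution of \eqref{eq:rec} has $v_n\ge ce^{cn}v_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The Laurent coefficients $h_j$ of $1/W$ on the unit circle are absolutely summable, with sum $1/W(1)$. We have
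\[
\sum_{|j|\le n_0}h_jv_{t-j}(q)=q_t+\sum_ie_iq_{t-i},\qquad\text{where }\sum_i|e_i|\le W(1)\sum_{|j|>n_0}|h_j| .
\]
Every value of $q$ that occurs here is at most $2a/\min_{k<d}w_k$. Take $n_0$ large and $\eta$ small.

(b) Without the positive part, \eqref{eq:rec} keeps $v$ constant, and $y_t=q_t-v/W(1)$ solves $\sum_kw_ky_{t-k}=0$. All solutions of this equation decay, since $W$ has no zero in the closed disc. So for small $\kappa$, a solution of \eqref{eq:rec} with $d$ consecutive values within $\kappa a$ of $a/W(1)$ remains positive forever.

By assumption, some nonzero solution has $q_n=0$. By (a), its $v$ must grow by a factor at least $1+\eta$ over every block of $2n_0+d$ steps in $[0,n]$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:twothirds}}

Fix a zero $z_0$ of $W$ with $0<|z_0|<1$, and a type $\tau^*$ with $P_{\tau^*}(z_0)\ne0$. Put $r=|z_0|^{-1/2}>1$. Take $\eta$ and $n_0$ from Lemma~\ref{lem:rigid}(a) with $\kappa=1/(2W(1))$, so that its conclusion implies $q_t>0$. The constants in Steps 1--4 are uniform over $H\le M^{2/3}$.

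Call slot $t$ \emph{full} if slots $t-K,\dots,t$ are regular and $Q_t>0$.

\xhdr{Step 1: an unstable coordinate.}
Write $P_i$ for the polynomial of request $i$, and define
\[
G_t(z)=\sum_kG_{t,k}z^k=\sum_{i\text{ arriving in slot }t}P_i(z)-(1-z)\sum_{i\text{ held in slot }t}P_i(z)-\lambda\,\E P_\tau(z).
\]
In an irregular slot we take the sum over held requests to be empty. Let
\[
\Psi_t=\sum_{0\le j<k\le K}G_{t-j,k}\,z_0^{k-j-1}-\frac{H}{1-z_0}.
\]
In a full slot, $\sum_kG_{t-k,k}=U_t-(M-H)=H-I_t$. Substitution gives
\begin{equation}\label{eq:mode}
z_0\Psi_t=\Psi_{t-1}+G_t(z_0)+I_t,\qquad 0\le I_t<\hat s .
\end{equation}
Since $Q_u\le B_u$, a full slot also satisfies
\begin{equation}\label{eq:modebound}
|\Psi_t|\le C\Bigl(H+Y_t+\max_{0\le k<K}B_{t-k}\Bigr)\qquad\text{and}\qquad|\Psi_t|\le CM .
\end{equation}
Because $W(z_0)=0$, the tail contributes to $G_t(z_0)$ only through the deviations $S_{t,k}(q)-qw_k$. Put $\xi_t=N_{t,\tau^*}-\E N_{t,\tau^*}$. In a full slot,
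\begin{equation}\label{eq:kick}
G_t(z_0)=\xi_tP_{\tau^*}(z_0)+O(Z_t-|\xi_t|),
\end{equation}
and $Z_t-|\xi_t|$ is independent of $\xi_t$.

\xhdr{Step 2: two estimates.}
We claim that for a large constant $R_0$ the following hold.
\begin{enumerate}
\item[(i)] Let $R_0\sqrt M\le x\le M^{2/3}$. Given $\F_{t-1}$, there is an event of probability at least $e^{-Cx^2/M}$ on which $Z_t+|\alpha_t|\le Cx$ and, if slot $t$ is full, $|\Psi_t|\ge r\max(|\Psi_{t-1}|,x)$.
\item[(ii)] Any $n$ given consecutive slots are all full with probability at most $C\sqrt Me^{-cn}$.
\end{enumerate}
For (i), require $Z_t-|\xi_t|+|\alpha_t|\le C\sqrt M$, which has probability at least $1/2$. Independently, require $x\le|\xi_tP_{\tau^*}(z_0)|\le2x$, with the sign of $\xi_t$ chosen so that $\operatorname{Re}\bigl(\overline{\Psi}_{t-1}\xi_tP_{\tau^*}(z_0)\bigr)\ge0$. By Stirling's formula this has probability at least $e^{-Cx^2/M}$. In a full slot, \eqref{eq:mode} and \eqref{eq:kick} then give
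\[
|\Psi_t|\ge r^2\bigl(\max(|\Psi_{t-1}|,x)-C\sqrt M\bigr).
\]
This proves (i) for large $R_0$.

For (ii), let $\phi_t=\min(1,R_0\sqrt M/|\Psi_t|)$. If $|\Psi_{t-1}|\le R_0\sqrt M$, then (i) with $x=R_0\sqrt M$ gives
\begin{equation}\label{eq:contract}
\E[\phi_t\mathbf 1\{t\text{ is full}\}\mid\F_{t-1}]\le(1-c)\phi_{t-1}.
\end{equation}
Suppose instead that $|\Psi_{t-1}|>R_0\sqrt M$. A full slot has $|G_t(z_0)|+I_t\le CZ_t$, and $\E Z_t^2\le CM$. So outside an event of probability at most $CM/|\Psi_{t-1}|^2\le C\phi_{t-1}/R_0^2$, a full slot has $|\Psi_t|\ge r|\Psi_{t-1}|$. Here $C$ does not depend on $R_0$. The left side of \eqref{eq:contract} is thus at most $(1/r+C/R_0^2)\phi_{t-1}$, and \eqref{eq:contract} holds again for large $R_0$. Iterating it proves (ii), because $\phi_t\ge c/\sqrt M$ in a full slot by \eqref{eq:modebound}.

\xhdr{Step 3: leaving congestion is unlikely.}
Let $n=\lfloor c_0M^{1/3}\rfloor$. Call a window of $n$ slots \emph{calm} if $Y_u\le M^{2/3}$ throughout. By \eqref{eq:tail}, a given window fails to be calm with probability at most $e^{-cM^{1/3}}$. By \eqref{eq:balance} and \eqref{eq:X}, for small $c_0$ the backlog falls by at most $\eta\varepsilon M/2$ during a calm window. Define
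\[
\mathcal A_\sigma=\{B_\sigma\ge\varepsilon M\text{ and }B_u<\varepsilon M\text{ for }\sigma<u\le\sigma+n\}.
\]
Suppose that $\mathcal A_\sigma$ occurs and the window $(\sigma,\sigma+n]$ is calm. Then slots $\sigma+2,\dots,\sigma+n$ are regular. By Lemma~\ref{lem:regular}, $|v_u(Q)-\varepsilon M|\le\eta\varepsilon M$ for $\sigma+K+2\le u\le\sigma+n$. By Lemma~\ref{lem:rigid}(a), all slots of the window are full, except for a bounded number at each end. Now (ii) yields
\[
\P(\mathcal A_\sigma)\le p_{\rm out}:=\exp(-c_1M^{1/3}).
\]

\xhdr{Step 4: entering congestion is more likely.}
We show that, after any history, the backlog reaches $\varepsilon M$ within $T'=O(\log^2M)$ slots with probability at least
\[
p_{\rm in}:=\exp(-CH^2/M-C\log^2M).
\]
Let $y=\max(H,R_0\sqrt M)$, and let $\ell$ be a large fixed integer. Define the levels $a_j=(1+\eta/2)^j\ell^2y/2$. Let $j^*=O(\log M)$ be the first index with $a_{j^*}\ge\varepsilon M$. Put $T=\ell(j^*)^2$ and $T'=T+K+1$. Number the coming slots $-K,\dots,T$, and require the following:
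\begin{itemize}
\item in slots $-K,\dots,-1$, that $Z_i+|\alpha_i|\le C\sqrt M$;
\item in slot $0$, that $Z_0\le C\sqrt M$ and $\ell^2y\le\alpha_0\le2\ell^2y$;
\item in each slot $i=1,\dots,T$, the event in (i) with $x=\max(y/i,R_0\sqrt M)$.
\end{itemize}
Since $\sum_i i^{-2}<\infty$, these requirements have probability at least $p_{\rm in}$.

In the rest of this step, $C$ does not depend on $\ell$. By \eqref{eq:X}, for large $\ell$ we have $B_0\ge X_0-M\ge a_0$. We also have $X_i-M\ge-Cy$ for $i\ge1$, because $\alpha_0$ is positive, and $Y_i\le Cy$ for $i>K$.

Suppose that $B_i<\varepsilon M$ for $0\le i\le T$. Then slots $1,\dots,T$ are regular. Let $\sigma_j$ be the first $i\ge0$ with $B_i\ge a_j$, so that $\sigma_0=0$. We prove by induction that $\sigma_{j+1}\le\sigma_j+\ell(j+1)$ for $j<j^*$.

By the induction hypothesis, the window $[\sigma_j,\sigma_j+\ell(j+1)]$ ends by time $\ell(j+1)^2\le T$. If the claim fails for $j$, then throughout this window
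\[
a_j-C\ell(j+1)y\le B_i<(1+\eta/2)a_j .
\]
For large $\ell$ this gives $|v_i(Q)-a_j|\le\eta a_j$ for the times $i>\sigma_j+K$ of the window. Hence all its slots are full, except for at most $C$ at each end. Apply (i) along these full slots, and \eqref{eq:modebound} at the last one:
\[
r^{\ell(j+1)-C}\,\frac{y}{\ell(j+1)^2}\le C(1+\eta/2)^j\ell^2y .
\]
For large $\ell$ this is false for every $j\ge0$. The induction is complete. It gives $\sigma_{j^*}\le T$, which contradicts $B_i<\varepsilon M$.

\xhdr{Step 5: conclusion.}
Suppose that $B_t<\varepsilon M/2$ and that the last $n$ slots are calm. Then $B_u<\varepsilon M$ for $t-n\le u\le t$. If the backlog has ever reached $\varepsilon M$, let $\sigma\le t-n$ be the last such time. The event $\mathcal A_\sigma$ occurs, and the entry of Step 4 then fails in $\lfloor(t-\sigma-n)/T'\rfloor$ successive blocks. Summing over $\sigma$ gives
\[
\P(B_t<\varepsilon M/2)\le e^{-cM^{1/3}}+\frac{T'p_{\rm out}}{p_{\rm in}}+(1-p_{\rm in})^{\lfloor t/T'\rfloor}.
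\]
The last term accounts for never having reached $\varepsilon M$ since time $0$. It is at most $e^{-M}$ for the stated times, and in steady state we may let $t\to\infty$. If $H\le cM^{2/3}$ with $c$ small, the middle term is at most $\exp(-c_1M^{1/3}/2)$. The bound on $D$ follows from \eqref{eq:little}. \qed

\subsection{Proof of Theorem \ref{thm:criterion}}

(a) Let $n$ be as in the definition of damping. The map from the initial values to $q_n$ is Lipschitz and positively homogeneous. By compactness,
\begin{equation}\label{eq:damp}
q_n\ge c\max_{1-d\le j\le0}q_j .
\end{equation}
Suppose that slots $1,\dots,t$ are regular. Since $H\le\beta Y_u$, Lemma~\ref{lem:regular} shows that $Q$ obeys \eqref{eq:rec} with an error $O(Y_u)$ at step $u$. Let $\sigma\ge0$ be the last time up to $t$ with $Q_\sigma=0$, and put $Y^*_\sigma=\max_{0\le j\le n}Y_{\sigma-j}$.

If $\sigma\ge n$, compare $Q$ with the exact solution started from its values at time $\sigma-n$. The two differ by $O(Y_\sigma^*)$ up to time $\sigma$. By \eqref{eq:damp}, the $d$ values of $Q$ ending at $\sigma-n$ are $O(Y^*_\sigma)$. Hence so are the $d$ values ending at $\sigma$. If $\sigma<n$, the last conclusion holds because $Q$ starts from zero. In both cases $B_\sigma\le CY^*_\sigma$.

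After $\sigma$ we have $I_u<\hat s\le H/4$. So \eqref{eq:balance} gives
\[
B_t\le\Gamma_t:=\Lambda_t+\sup_{j\ge0}\bigl(CY^*_{t-j}-jH/4\bigr).
\]
Lemma~\ref{lem:kingman}, \eqref{eq:tail} and a union bound over $j$ show that $\P(\Gamma_t>x\sqrt M)\le Ce^{-cx}$.

If $u$ is the first irregular slot, then $\Gamma_{u-1}>\varepsilon M$ or $Y_u>\varepsilon M$. Thus an irregular slot occurs by time $t$ with probability at most $Cte^{-c\sqrt M}$. No request is swapped in a regular slot. Both claims follow after decreasing $c$.

(b) If $W$ has a zero in the open disc, apply Theorem~\ref{thm:twothirds}. Otherwise Lemma~\ref{lem:rigid}(b) applies. Since $v$ grows by a bounded factor in each step, it provides a solution $q$ and a time $n\le C\log M$ with
\[
v_0(q)=\sqrt M\qquad\text{and}\qquad cM\le v_n(q)\le\varepsilon M/2 .
\]
Let $\hat R_t$ be the argument of the positive part in \eqref{eq:rec} for $t\ge1$, and let $\hat R_t=q_t$ for $-d<t\le0$. Shift time so that the memory limit first applies in slot $1-d$. Require that
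\begin{itemize}
\item $Z_t\le C\sqrt M$ for $-d-K\le t\le n$;
\item $|\alpha_t|\le\sqrt M$ for $-d-K\le t\le-d$;
\item $|R_t-\hat R_t|\le\sqrt M$ for $-d<t\le n$.
\end{itemize}
The last requirement confines $A_t$ to an interval of length $2\sqrt M$. This interval is determined by the past and by the other variables of slot $t$.

We check the following by induction on $t$. The requirements give $|Q_t-q_t|\le\sqrt M$. Equation \eqref{eq:R} holds for every value of $\alpha_t$, since $R_t-A_t$ does not depend on it. It yields $\sum_kw_k\alpha_{t-k}=O(\sqrt M)$, with a constant independent of $t$. The Taylor coefficients of $1/W$ are absolutely summable, so $\alpha_t=O(\sqrt M)$ uniformly in $t$. Hence $B_t=v_t(q)+O(\sqrt M)$, and all the slots are regular.

In particular, each prescribed interval lies within $O(\sqrt M)$ of $\E A_t$. So in each slot the requirements have conditional probability at least $c$. With probability at least $M^{-C}$ they all hold, and then $B_n\ge cM$. \qed

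\subsection{Proof of Theorem \ref{thm:linear}}

By \eqref{eq:cond}, we can choose $\vartheta$ with
\begin{equation}\label{eq:theta}
\frac{\gamma_+}{w_0}<\vartheta<\frac{\gamma_-}{(1+\gamma_-)w_{K-1}-w_0}.
\end{equation}
Summing $\gamma_-w_k\le w_{k+1}-w_k$ over $k\le K-2$ shows that the right side is at most $1/W(1)$. Hence
\[
b_*:=\Bigl(\frac1{W(1)}-\vartheta\Bigr)\sum_{k}(K-1-k)w_k>0 .
\]
For $(s,o)=(512,128)$ with $\hat s=512$, and $\vartheta$ near $512^{-2}$, this gives $b_*>44$. Call a number of requests \emph{small} if it is at most $\vartheta M$.

\xhdr{Step 1: notation.}
Pad every request to $K$ steps with steps that need no memory, and keep it in the arrival order until it has performed them. This does not change the real steps performed by strict FCFS. Progress is nonincreasing along the arrival order.

Let $\bar A_t$ be the number of arrivals in slot $t$. For $0\le k<K$, let $\ell_k(t)$ count the requests that arrived by slot $t-k$ and have not performed step $k$ by the end of slot $t$. Put $\ell_K(t)=\ell_{K-1}(t-1)$. For $k<K-1$, let $n_k(t)$ count the requests whose latest step, at the end of slot $t$, is step $k$. Let $n_{K-1}(t)$ count those that perform step $K-1$ in slot $t$. Each of these sets is an interval of the arrival order, and
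\begin{equation}\label{eq:count}
\ell_k(t)=\ell_{k+1}(t)+\bar A_{t-k}-n_k(t),\qquad0\le k<K .
\end{equation}
A \emph{paused group} is the set of requests with a given positive progress that are left out of a slot.

For small $\nu>0$, call slot $t$ \emph{$\nu$-typical} if the following hold.
\begin{enumerate}
\item[(T1)] $|\bar A_u-\lambda|\le\nu M$ for $t-K<u\le t$.
\item[(T2)] For every $k$ and every interval $J$ among the last $M^3$ arrivals, the sum of $m_k$ over $J$ is within $\nu\max(|J|,M)$ of $|J|w_k$.
\item[(T3)] Every request present in slot $t-1$ or $t$ is among these $M^3$ arrivals.
\end{enumerate}
In steady state a slot fails to be typical with probability at most $e^{-c(\nu)M}$, uniformly in $\rho$. For (T1) and (T2), use Poisson tails, Hoeffding's inequality and a union bound. Suppose that (T2) holds, that each of the last $K+2$ slots has at most $M$ arrivals, and that (T3) fails. Then none of the last $M^3$ arrivals had performed step $K-1$ by slot $t-2$, so $B_{t-2}\ge cM^3$. But the backlog is at most $CM$ after any slot in which nobody is left out. Hence \eqref{eq:balance} gives $B_{t-2}\le CM+\Lambda_{t-2}$, and Lemma~\ref{lem:kingman} applies.

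\xhdr{Step 2: three facts.}
Let slot $t$ be $\nu$-typical, with $\nu$ small enough. Then $X_t=M-H+O(\nu M)$.

\smallskip\noindent
(F1) \emph{If all paused groups of slot $t-1$ are small, so are those of slot $t$.}

If a request that is ready for step $k$ is left out, then nobody performs step $k-1$ in that slot. So the requests with a given progress at the start of slot $t$ either all ran in slot $t-1$ or were all left out. In the second case their number is small by assumption.

For the first case, note that the surviving members of the previous batch form a prefix. By (T2) they now need at most $(1+\gamma_+)M+O(\nu M)$. Those left out therefore need at most $\gamma_+M+O(\nu M)$. Their number is at most $\gamma_+M/w_0+O(\nu M)$, which is small by \eqref{eq:theta}.

\smallskip\noindent
(F2) \emph{If $\ell_0(t-1)>0$ and $n_{K-1}(t-1)$ is small, then the number of requests that start in slot $t$ is small.}

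The previous batch used more than $M-L$. If anyone starts, all its surviving members run, and they need at least $(1+\gamma_-)(1-w_{K-1}\vartheta)M-O(\nu M)$. The remaining memory is at most $\bigl((1+\gamma_-)w_{K-1}\vartheta-\gamma_-\bigr)M+O(\nu M)$. By \eqref{eq:theta} this is below $w_0\vartheta M$.

\smallskip\noindent
(F3) \emph{If $\ell_{K-1}(t-1)=0$ and $B_{t-1}\ge C\nu M$, then everyone runs in slot $t$ and $B_t\ge(1+\gamma_-/2)B_{t-1}$.}

Running everyone would give $\ell_0(t)=0$ and $\ell_{k+1}(t)=\ell_k(t-1)$. The new backlog would be
\[
B'=\sum_{k\le K-2}w_{k+1}\ell_k(t-1)+O\bigl(\nu(M+B_{t-1})\bigr)\ge(1+\gamma_-/2)B_{t-1}.
\]
The memory required is $X_t+B_{t-1}-B'\le M$, so everyone does run.

\xhdr{Step 3: a pattern that reproduces itself.}
All congruences are modulo $K$. Let $\mathcal S_t$ be the event that the following hold.
\begin{enumerate}
\item[(S1)] All paused groups of slot $t$ are small.
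\item[(S2)] For $0\le k<K$ with $t-k\not\equiv0$: if $\ell_{k+1}(t)>0$, then $n_k(t)$ is small.
\item[(S3)] If $t\not\equiv-1$ and $\ell_0(t)>0$, then $\ell_K(t)>0$.
\end{enumerate}
We claim that $\mathcal S_{t-1}$ implies $\mathcal S_t$ when slot $t$ is typical and $B_{t-1}\ge C\nu M$. Properties (S1) and (S3) follow from (F1) and (F3).

For (S2), let $t-k\not\equiv0$ and $\ell_{k+1}(t)>0$. Suppose first that $k<K-1$ and that some request ready for step $k+1$ is left out. Then nobody performs step $k$, so $n_k(t)$ is the size of a paused group and is small.

In the remaining case, $\ell_k(t-1)=\ell_{k+1}(t)>0$, and $n_k(t)$ is the number of requests that perform step $k$ in slot $t$. If $k\ge1$, this is at most $n_{k-1}(t-1)$, which is small by (S2) at time $t-1$. If $k=0$, then (S3) at time $t-1$ gives $\ell_K(t-1)>0$. Next, (S2) at time $t-1$ shows that $n_{K-1}(t-1)$ is small. Now (F2) completes the proof of the claim.

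Suppose that $t\equiv-1$ and $\mathcal S_t$ holds. If slot $t$ is typical and $\ell_{K-1}(t)>0$, apply (S2) and \eqref{eq:count} for $k=K-2,\dots,0$ in turn. This gives
\[
\ell_k(t)\ge(K-1-k)(\lambda-\nu M-\vartheta M),
\]
and hence $B_t\ge\bigl(b_*-C(\nu+1-\rho)\bigr)M$. If instead $\ell_{K-1}(t)=0$, then (F3) applies in slot $t+1$. In any typical slot the backlog falls by at most $H+O(\nu M)$. We conclude that $\mathcal S_{t+K}$ holds and
\begin{equation}\label{eq:period}
B_{t+K}\ge\min\Bigl\{(1+\gamma_-/4)B_t,\ \bigl(b_*-C(\nu+1-\rho)\bigr)M\Bigr\},
\end{equation}
provided that three conditions hold: $B_t\ge C(\nu+1-\rho)M$; slots $t+1,\dots,t+K$ are typical; and either slot $t$ is typical or $\ell_{K-1}(t)=0$.

Fix $b_1\in(0,b_*)$, and for $t\equiv-1$ let $\mathcal G_t=\mathcal S_t\cap\{B_t\ge b_1M\}$. Apply \eqref{eq:period} with one fixed small $\nu$. For $\rho$ near one it gives $\P(\mathcal G_t\setminus\mathcal G_{t+K})\le e^{-c_2M}$, with $c_2$ independent of $\rho$. In steady state $\P(\mathcal G_t)=\P(\mathcal G_{t+K})$. Therefore
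\begin{equation}\label{eq:flow}
\P(\mathcal G_{t+K}\setminus\mathcal G_t)\le e^{-c_2M}.
\end{equation}

\xhdr{Step 4: creating the pattern.}
Let $b\in(0,b_1)$ be small. Let $\nu'$ and $1-\rho$ be much smaller than $b$. Condition on a history in which $B_{-1}\le bM$ and slot $-1$ is $(\nu'/2)$-typical. Prescribe the arrival counts, to within $\nu'M$, as
\[
\bar A_t\approx\lambda-(L+3)bM\ \ (0\le t<K),\qquad \bar A_K\approx\lambda+2bM,\qquad \bar A_t\approx\lambda\ \ (K<t<nK).
\]
Here $n=n(b)$ is a constant chosen below. Require also that the new arrivals satisfy (T2) with tolerance $\nu'/2$. For large $M$, all this has probability at least $e^{-C_2b^2M}$, where $C_2$ does not depend on $b$, $\nu'$ or $\rho$.

Since $w_k$ is increasing, the deficit in slot $K-1$ outweighs the excess in slot $K$ as long as both contribute to $X_t$. Hence
\[
X_t\le M-(L+1)bM+O(\nu'M)\qquad\text{for }0\le t\le2K-2 .
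\]
At most $bM$ unfinished requests are late, and this number does not increase while everyone runs. So everyone runs in all these slots, and $\ell_k(2K-2)=0$ for $0\le k<K$.

In slot $t=2K-1$ the deficit no longer contributes, and $X_t=M-H+2w_{K-1}bM+O(\nu'M)$. The started requests fit because $b$ is small. Only new arrivals are left out. Thus $B_t\ge bM$, $\ell_k(t)=0$ for $1\le k\le K$, and $\mathcal S_t$ holds.

The slots $2K,\dots,nK-1$ are $\nu'$-typical. By \eqref{eq:period} with tolerance $\nu'$, the backlog grows geometrically until it exceeds $b_1M$. So $\mathcal G_{nK-1}$ holds if $n(b)$ is large enough. As $\mathcal G_{-1}$ does not hold, one of $n$ events of the form in \eqref{eq:flow} has occurred. Therefore
\[
\P(B_{-1}\le bM)\le n\,e^{(C_2b^2-c_2)M}+e^{-c(\nu'/2)M}.
\]
Choose $b$ with $C_2b^2<c_2/2$, and then choose $\nu'$ and $\rho_0$. The bound on $D$ follows from \eqref{eq:little}. \qed

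\subsection{Proof of Theorem \ref{thm:las}}

Let $B^{(k)}_t$ be the part of the backlog due to steps $0,\dots,k$, and let $B_t^{(-1)}=0$. If a request that is ready for one of these steps is left out of slot $t$, then the batch contains only such steps. In that case
\[
B_t^{(k)}\le B_{t-1}^{(k)}+X_t^{(k)}-M+L .
\]
Otherwise nobody is late for step $0$, and a request that is late for step $j\le k$ at time $t$ was late for step $j-1$ at time $t-1$. In that case $B_t^{(k)}\le LB_{t-1}^{(k-1)}$.

In steady state, go back to the last slot of the second kind. Since $L+1\le H_k/2$,
\[
B_t^{(k)}\le\Lambda_t^{(k)}+\sup_{j\ge0}\bigl(LB^{(k-1)}_{t-j-1}-j\bigr)^+ .
\]
For integers $x\ge0$ and $p\ge1$ we have $\sum_{j\ge0}((x-j)^+)^p\le x^{p+1}$. By stationarity,
\[
\E\bigl(B_t^{(k)}\bigr)^p\le C_p\Bigl(\E\bigl(\Lambda_t^{(k)}\bigr)^p+\E\bigl(B_t^{(k-1)}\bigr)^{p+1}\Bigr).
\]
For $k\le K-2$ we have $H_k\ge\lambda\,\E m_{K-1}\ge cM$. Lemma~\ref{lem:kingman} and induction on $k$ show that every moment of these $B_t^{(k)}$ is $O(e^{-cM})$. Taking $k=K-1$ and $p=1$ gives $\E B_t\le C(M/H)e^{-cH^2/M}$. Now use \eqref{eq:little}. \qed

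\subsection{Proof of Proposition \ref{prop:test}}

\xhdr{The test.}
The function $\operatorname{Re}[(1-z)W(z)]$ is harmonic, nonnegative on the circle and positive at $0$. It is therefore positive in the open disc. With the hypothesis and $W(1)>0$, this shows that $W$ has no zero in the closed disc.

Take a solution of \eqref{eq:rec} on $[1-d,n]$ and extend it by zero. By Parseval's identity,
\[
\sum_tq_t\bigl(v_t(q)-v_{t-1}(q)\bigr)\ge c\sum_t(q_t-q_{t-1})^2\ge cq_n^2 .
\]
On the left, the terms with $t\ge1$ vanish, and the others sum to $O(v_0^2)$. So $q_n=O(v_0)$ uniformly in $n$. By Lemma~\ref{lem:rigid}(b), the workload is damped.

\xhdr{The three workloads.}
Let $z=e^{i\omega}$ with $0<\omega\le\pi$, and put $F(\omega)=\operatorname{Re}[(1-z)W(z)]$. Let $J=s/512\le5$ be the number of chunks. Then
\[
(1-z)P_\tau(z)=512\sum_{k<J}z^k+\sum_{i<o}z^{J+i}-(s+o)z^{J+o}.
\]
The coefficients sum to zero, and only the last is negative. If $\omega\le\pi/(n+5)$, then $\cos k\omega$ decreases in $k$ over the relevant range. Hence $F(\omega)\ge512(1-\cos\omega)$. It remains to show that $F>0$ for $\omega\ge\pi/(n+5)$.

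The prompt terms contribute $F_1=512\sum_k\P(J>k)\cos k\omega$. For $k\ge1$ we have $\P(J>k)=e_k$, where $e_k=(N-512k)^+/(N-9)$. The sequence $(e_k)_{k\ge0}$ is convex and decreases to zero. Summing by parts twice and using the positivity of the Fej\'er kernel gives $e_0/2+\sum_{k\ge1}e_k\cos k\omega\ge0$. Thus $F_1\ge512(1-e_0/2)\ge250$. For $\omega\le0.05$ we also have $F_1\ge0.98\,\E s$.

For fixed $s$, average the other terms over $o$. The coefficient of $z^{J+i}$ is $1$ for $0\le i\le9$, and $(n-s-2i)/(n-9)$ for $10\le i\le n$. Let $\mathcal D_j=\sin((j+\frac12)\omega)/(2\sin(\omega/2))$. Summation by parts gives the real part as
\[
-\mathcal D_{J-1}+\frac{s+11}{n-9}\,\mathcal D_{J+9}+\frac2{n-9}\sum_{j=J+10}^{J+n-1}\mathcal D_j-\frac{n+s}{n-9}\,\mathcal D_{J+n}.
\]
We have $|\mathcal D_j|\le j+\frac12$, and the partial sums $\mathcal D_0+\dots+\mathcal D_j$ are nonnegative. Since $s\le2560$ and $n\ge1066$, the first three terms add up to at least $-41$.

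If $\omega\ge0.05$, the last term is at least $-69$, so $F\ge250-41-69>0$.

If $\pi/(n+5)\le\omega\le0.05$, then $y=(J+n+\frac12)\omega\ge3$, so $\sin y\le y/(2\pi)$. The last term is then at least $-0.163(n+s)$. Using $\E s\ge512$ and $n\le2133$, we obtain
\[
F\ge(0.98-0.163)\cdot512-41-0.163\cdot2133>0 .
\]
This completes the proof. \qed

\end{document}
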